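\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Mollified finite elements on random meshes:\\ superconvergence and the law of the discretisation error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a translation invariant mesh of size $h$, convolution raises the order of the $\mathbb P_k$ Galerkin method from $k+1$ to $2k$. We prove that the order $2k$ is also reached on the Delaunay mesh of a Poisson point process, which is neither structured nor shape regular. This holds for the Poisson equation, for every degree $k$ and every dimension $d\geq2$. The proof identifies the asymptotic law of the discretisation error: it consists of a deterministic bias of order $h^{2k}$ and of a correlated Gaussian noise of order $h^{2k+d/2}$. We deduce matching upper and lower bounds for the mollified solution and its derivatives, at every bandwidth above the mesh size and every level of additional measurement noise. For $k\geq2$ and kernels of order larger than $k+1$, regularising improves the rate at all noise levels. We also find the minimax rate among deterministic linear filters. It exceeds $2k$ for smooth solutions, and tends to $2k+d/2$ as the smoothness grows.
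\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let $\T=\R^d/\Z^d$ with $d\geq2$. Suppose that a smooth function $u:\T\to\R$ is to be recovered from a $\mathbb P_k$ finite element function $\sum_i y_i\phi_i$ with inexact coefficients, by means of the mollified estimator
\[\sum_i y_i\,K_\beta*\phi_i .\]
Here $K_\beta$ is a kernel of order $s_r$ and bandwidth $\beta$. Hoffmann and Pouchol~\cite{HP} ask how $\beta$ should be chosen, and when one should not mollify at all. They model the errors in the $y_i$, whether measured or computed, as independent centred variables of size $\sigma$. For a mesh size $h\leq\beta$, they bound the risk by a multiple of
\begin{equation}\label{eq:HP}
\beta^{s_r}+h^{k+1}+\sigma(h/\beta)^{d/2},
\end{equation}
and they exhibit small noise regimes where the usual statistical bandwidth does worse than $\beta=0$.\\

The practice behind their question is the mollification of \emph{computed} solutions, whose errors are neither centred nor independent. For the Galerkin solution $u_h$ of an elliptic equation, Bramble and Schatz~\cite{BS} proved that a suitable convolution has error $h^{2k}$ instead of $h^{k+1}$. This was extended to derivatives in~\cite{Th} and to hyperbolic equations in~\cite{CLSS}. These results need a locally translation invariant mesh. On a general shape regular mesh, the classical negative norm estimate only gives
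\begin{equation}\label{eq:classical}
\|K_\beta*u_h-u\|\lesssim\beta^{s_r}+h^{2k}\beta^{1-k}.
\end{equation}
For $k\geq2$, no choice of $s_r$ and $\beta$ makes this bound of order $h^{2k}$. Wide averaging windows on irregular meshes are studied in~\cite{HSWW,LRKV}, and the latter work singles out nonuniform meshes as the main obstacle for such filters. Sharper results are available for meshes that are close to structured ones~\cite{XZ}.\\

Random meshes have been proposed as a way of turning the discretisation error into a statistical noise. The a priori estimate in~\cite{AG} has the deterministic order, and the experiments in~\cite{PRKM} reveal a bias that randomisation does not remove. We know of no result that describes the law of this noise, or shows how much of it can be filtered out.

We settle both questions for the basic random design, in which the vertices form a Poisson process and the mesh is their Delaunay triangulation. Such a mesh has no local symmetry, and it contains arbitrarily flat simplices as $h\to0$.

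\subsection{Main results}
Fix $k\geq1$, and let the Poisson process on $\T$ have intensity $n=h^{-d}$. Let $V_h$ be the space of continuous piecewise $\mathbb P_k$ functions on its Delaunay mesh, with Lagrange basis $(\phi_i)$. The Galerkin approximation $u_h\in V_h$ of the solution of $-\Delta u=f$ is defined by
\[\int_\T\nabla(u-u_h)\cdot\nabla v=0\quad\text{for all }v\in V_h,\qquad\int_\T(u-u_h)=0 .\]
We allow for additional noise as in~\cite{HP}, and observe
\[u_{h,\sigma}=u_h+\sigma\sum_i\xi_i\phi_i,\qquad 0\leq\sigma\leq1 .\]
Given the mesh, the $\xi_i$ are independent, centred and of variance one.

We write $\|\cdot\|_s$ for the norm of $H^s(\T)$, $\|\cdot\|=\|\cdot\|_0$, and $\mathcal F(s)$ for the unit ball of $H^s(\T)$. Fourier coefficients $\hat u(\omega)$ are indexed by $\omega\in2\pi\Z^d$. The constants in $\lesssim$, $\sim$ and $O(\cdot)$ may depend on $d$, $k$, the kernel and the Sobolev indices, but not on $h$, $\beta$, $\sigma$ or the frequencies. The mesh size $h$ is always assumed small enough.

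\subsubsection*{The law of the discretisation error}
\begin{theorem}\label{thm:law}
There are constants $a,\gamma>0$ and a continuous function $q:[-1,1]\to[0,\infty)$ with $q(1)>0$, depending only on $d$ and $k$, such that the following holds for every $u\in H^{k+1}(\T)$.
\begin{enumerate}
\item[(i)] We have $\E\hat u_h(\omega)=(1-\mu_h(\omega))\hat u(\omega)$, where $\mu_h(\omega)\in[0,1]$ does not depend on $u$ and
\[\mu_h(\omega)=(h|\omega|)^{2k}\Big(a+O\big(\min(1,h|\omega|)^\gamma\big)\Big).\]
\item[(ii)] For $\omega\neq0$, with $\e_{\nu,\omega}=\min(1,h|\nu|+h|\omega|)$,
\[\Var\hat u_h(\omega)=h^{4k+d}|\omega|^{2k-2}\sum_{\nu\neq0}|\nu|^{2k+2}|\hat u(\nu)|^2\Big(q\big(\tfrac{\nu\cdot\omega}{|\nu||\omega|}\big)+O(\e_{\nu,\omega}^\gamma)\Big).\]
\item[(iii)] For $t>k-1+d/2$, the field $h^{-2k-d/2}(u_h-\E u_h)$ converges in law in $H^{-t}(\T)$, as $h\to0$, to a centred Gaussian field. The limit is nonzero unless $u$ is constant.
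\end{enumerate}
\end{theorem}
For smooth $u$, the bias is therefore $u-\E u_h=a\,h^{2k}(-\Delta)^ku+o(h^{2k})$. The covariance of the Gaussian limit is given in~\eqref{eq:Sigma}.

\subsubsection*{A two-sided estimate}
For an integer $m\geq0$, define the reconstruction error
\[e_m(\beta,\sigma,h):=\sup_{u\in\mathcal F(s)}\E\big[\|K_\beta*u_{h,\sigma}-u\|_m^2\big]^{1/2},\]
where $\beta=0$ means that no convolution is applied. The kernels are specified in Section~\ref{sec:kernel}.

\begin{theorem}\label{thm:error}
Let $s\geq m+\max(s_r,2k)$. There is $\beta_0>0$ such that, for $h\leq\beta\leq\beta_0$,
\[e_m(\beta,\sigma,h)\sim\beta^{s_r}+h^{2k}+\beta^{-m}\Big(\frac h\beta\Big)^{d/2}\big(\sigma+h^{2k}\beta^{1-k}\big).\]
Without regularisation, $e_0(0,\sigma,h)\sim\sigma+h^{k+1}$.
\end{theorem}

Thus the mesh term in~\eqref{eq:classical} is damped by the same factor $(h/\beta)^{d/2}$ as the independent noise in~\eqref{eq:HP}. To optimise the bandwidth, set, for $p\geq k+1$,
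\begin{gather*}
\mathcal V(\beta):=(h/\beta)^{d/2}\big(\sigma+h^{2k}\beta^{1-k}\big),\\
\beta_p^\star:=\max\Big\{(\sigma^2h^d)^{\frac1{2p+d}},\;h^{\frac{4k+d}{2p+2k-2+d}}\Big\}.
\end{gather*}
Then $\beta^\star_p\geq h$, the function $\mathcal V$ is decreasing, and $\mathcal V(\beta_p^\star)\sim(\beta_p^\star)^p$. For $s_r\geq k+1$, Theorem~\ref{thm:error} therefore gives
\begin{equation}\label{eq:opt}
\inf_{h\leq\beta\leq\beta_0}e_0(\beta,\sigma,h)\sim h^{2k}+(\sigma^2h^d)^{\frac{s_r}{2s_r+d}}+h^{\frac{s_r(4k+d)}{2s_r+2k-2+d}} .
\end{equation}

We draw three consequences. {\bf 1)} For $\sigma=0$, the Bramble--Schatz order $2k$ is attained in~\eqref{eq:opt} if and only if
\[s_r\geq2k+\frac{4k(k-1)}d .\]
The smallest bandwidth that attains it is of order $h^{d/(2k-2+d)}$. For $\mathbb P_2$ elements in the plane, a kernel of order $8$ and $\beta=h^{1/2}$ give the error $h^4$. {\bf 2)} If $k\geq2$ and $s_r>k+1$, then~\eqref{eq:opt} is $o(\sigma+h^{k+1})$ for $\sigma=h^\lambda$, whatever $\lambda\in[0,\infty]$. Regularising then wins at every noise level. If instead $s_r\leq k+1$ and $\lambda\geq s_r$, no $\beta\in[h,\beta_0]$ improves on the rate of $\beta=0$. {\bf 3)} Derivatives are covered too. For $\mathbb P_1$ elements in the plane and $\sigma=0$, the gradient is recovered with order $3/2$ by a nonnegative symmetric kernel, and with order $2$ by a kernel of order $4$.

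\subsubsection*{The best linear regularisation}
The term $h^{2k}$ comes from a deterministic bias, which a filter can remove. Only the noise limits the accuracy.

\begin{theorem}\label{thm:minimax}
Let $s\geq k+1$. Then
\[\inf_A\sup_{u\in\mathcal F(s)}\E\big[\|Au_{h,\sigma}-u\|^2\big]^{1/2}\sim(\sigma^2h^d)^{\frac s{2s+d}}+h^{\frac{s(4k+d)}{2s+2k-2+d}},\]
where $A$ ranges over the bounded linear operators on $L^2(\T)$ that may depend on $h,\sigma,s$ but not on the realisation of the mesh. The rate is attained by a convolution.
\end{theorem}

The second term is the rate of a statistical inverse problem with noise level $h^{2k+d/2}$ and degree of ill-posedness $k-1$, see~\cite{Ca}. Its exponent tends to $2k+d/2$ as $s\to\infty$.

Appendix~\ref{app:domain} gives an interior version of the upper bound on general domains, in the form used in~\cite{BS}. We do not treat variable coefficients, and we do not compute $a$ or $q$. The lower bound of Theorem~\ref{thm:minimax} says nothing about methods that use the realised mesh.

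\subsection*{Organisation of the paper}
Section~\ref{sec:framework} sets up the model and a substitute for shape regularity, which is verified by percolation in Appendix~\ref{app:perc}. Section~\ref{sec:upper} bounds the Galerkin error near a given point. Section~\ref{sec:law} uses this bound to find the effect of inserting one vertex, from which all of Theorem~\ref{thm:law} follows. Theorems~\ref{thm:error} and~\ref{thm:minimax} are proved in Section~\ref{sec:risk}.

The plan of combining large scale regularity with a sensitivity estimate is borrowed from homogenisation~\cite{AL,AS,GO,GM}. Central limit theorems based on the effect of adding one point go back to~\cite{PY} and the references therein.

\section{Mathematical framework}\label{sec:framework}
We write $B(x,r)$ for the closed ball, $B_r=B(0,r)$, and
\[[g]_r:=r^{-d/2}\|g\|_{L^2(B_r)},\qquad\{g\}_r:=r^{-1}\inf_{c\in\R}[g-c]_r .\]
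Poincar\'e's inequality reads $\{g\}_r\lesssim[\nabla g]_r$. Functions, point sets and meshes on a torus are identified with their periodic lifts to $\R^d$.

\subsection{Statistical model and sampling}
Let $\mathcal E$ be the event that every open ball of radius $1/10$ in $\T$ contains a point of the process. Its complement has probability at most $Ce^{-cn}$. On $\mathcal E$, empty balls embed in the torus, so the Delaunay cells almost surely form a periodic simplicial mesh. Off $\mathcal E$, we let $V_h$ consist of the constants and put $u_{h,\sigma}=u_h$.

Local arguments take place after dilation by $N=1/h$. Let $\eta$ be a Poisson process of intensity one on $\R^d$. We realise the dilated process as the periodic extension $\eta_N$ of the restriction of $\eta$ to a cube of side $N$ centred at $0$. The cube may have any orientation.

We use the following facts on a Poisson process with intensity measure $\Lambda$, see~\cite[Chapters 12, 18, 19]{LP}. Let $D_xF$ be the increment of a functional $F$ when the point $x$ is added. Every square integrable $F$ has an orthogonal expansion
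\[F=\sum_{j\geq0}I_j(f_j),\qquad f_j(x_1,\dots,x_j)=\frac1{j!}\E D_{x_1}\cdots D_{x_j}F,\]
in multiple Wiener--It\^o integrals. These satisfy $\E|I_j(f)|^2\leq j!\|f\|^2_{L^2(\Lambda^j)}$, with equality for symmetric $f$. Put
\[\mathcal Q(F):=\sum_{j\geq0}\frac{\E|I_j(f_j)|^2}{j+1},\qquad\text{so that}\quad|\E F|^2\leq\mathcal Q(F)\leq\E|F|^2 .\]
If $\Lambda$ is finite and $F$ is bounded, then $D_xF=\sum_{j\geq1}jI_{j-1}(f_j(x,\cdot))$, and hence
\begin{equation}\label{eq:var}
\Var F=\int\mathcal Q(D_xF)\,\Lambda(dx).
\end{equation}
For a field $Y_x=\sum_jI_j(y_j(x,\cdot))$, with $y_j$ symmetric in its last $j$ variables, define $\mathcal JY=\sum_jI_{j+1}(y_j)/(j+1)$. The same formulas give
\begin{equation}\label{eq:J}
\mathcal J(DF)=F-\E F,\qquad\E|\mathcal JY|^2\leq\int\E|Y_x|^2\,\Lambda(dx).
\end{equation}
Finally, for a fixed bounded functional of the process of intensity $n$ on $\T$,
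\begin{equation}\label{eq:russo}
\frac d{dn}\E F=\int_\T\E D_xF\,dx .
\end{equation}

\subsection{Discretisation}
Consider a locally finite simplicial mesh of $\R^d$, and constants $L\geq1$, $\delta>0$, $C_0>0$. A closed simplex is \emph{good} if its circumradius is at most $L$ and its inradius at least $\delta$. Otherwise it is \emph{bad}. A \emph{cluster} is a connected component of the union of the bad simplices. With $\max\emptyset=0$, let
\[\ell(y):=2L+\max\{\operatorname{diam}\mathcal C:\ \mathcal C\text{ is a cluster meeting }B(y,2L)\}.\]
Every simplex containing $y$ has diameter at most $\ell(y)$.

\begin{definition}
Let $\rho\geq1$. The mesh is $\rho$-regular if, for every $r\geq\rho$:
\begin{enumerate}
\item[(R1)] $\ell\leq r/2$ on $B_r$;
\item[(R2)] $[\ell^{k+1}]_r\leq\rho$;
\item[(R3)] there is a continuous function $\zeta:\R^d\to[0,1]$, affine on each simplex, equal to $1$ on $B_r$ and supported in $B_{2r}$, which is constant on each bad simplex and oscillates by at most $C_0/r$ on each good one.
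\end{enumerate}
\end{definition}

Let $\mathcal T$ be the mesh of $\eta_N$, and $\mathcal T'$ the mesh obtained after adding the origin and its periodic copies. The next lemma fixes $L,\delta,C_0$. It is proved in Appendix~\ref{app:perc}.

\begin{lemma}\label{lem:perc}
There are constants $L,\delta,C_0$ depending only on $d$, and a random variable $\rho\in[1,\infty]$, such that $\E\min(\rho,N)^p\leq C_p$ for every $p<\infty$, uniformly in $N$. If $\rho<\infty$, then $\mathcal E$ holds, both $\mathcal T$ and $\mathcal T'$ are $\rho$-regular, and the simplices that belong to only one of them lie in $B_\rho$ or in its periodic copies.
\end{lemma}

Let $\mathcal I$ be the $\mathbb P_k$ Lagrange interpolation operator. It behaves poorly on flat simplices, so we use a single polynomial on each cluster, as is done for damaged meshes in~\cite{Ku,DLL}. For $w\in C^{k+1}(\R^d)$, let $\Pi w$ be the finite element function with the following nodal values. At a node outside the clusters, it equals $w$. At a node in a cluster, it equals the Taylor polynomial of degree $k$ of $w$ about the lexicographically smallest point of that cluster. If the mesh and $w$ are periodic, so is $\Pi w$.

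\begin{lemma}\label{lem:approx}
Let the mesh be $\rho$-regular and $r\geq\rho$. Then
\begin{equation}\label{eq:approx}
[w-\Pi w]_r+[\nabla(w-\Pi w)]_r\lesssim\rho\sup_{B_{2r}}|\nabla^{k+1}w| .
\end{equation}
If $w$ is supported in $B_r$, then $\Pi w$ is supported in $B_{2r}$. Moreover, let $\zeta$ be as in (R3), and let $\bar\zeta=\max_T\zeta$ on each simplex $T$. For every finite element function $v$ and $j\in\{1,2\}$,
\begin{equation}\label{eq:super}
\|\nabla\mathcal I(\zeta^jv)-\bar\zeta^j\nabla v\|_{L^2(T)}\lesssim\bar\zeta^{j-1}r^{-1}\|v\|_{L^2(T)} .
\end{equation}
\end{lemma}
\begin{proof}
For $y$ in the interior of a simplex $T$, we claim that
\[|w-\Pi w|(y)+|\nabla(w-\Pi w)|(y)\lesssim\ell(y)^{k+1}\sup_{B(y,\ell(y))}|\nabla^{k+1}w| .\]
If $T$ is bad, then $\Pi w$ is on $T$ a Taylor polynomial about a point of $B(y,\ell(y))$, and the claim follows. If $T$ is good, the claim holds for $\mathcal Iw$ in place of $\Pi w$. The nodal values of $\mathcal Iw-\Pi w$ on $T$ obey the same bound by Taylor's formula, and the basis functions have bounded gradients on $T$. This proves the claim. With (R1) and (R2), it gives~\eqref{eq:approx}. It also gives the support property, since $\ell(y)\leq|y|/2$ for $|y|>2r$.

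The left-hand side of~\eqref{eq:super} is the norm of $\nabla\mathcal I((\zeta^j-\bar\zeta^j)v)$, which vanishes on bad simplices. On a good simplex, use $|\zeta^j-\bar\zeta^j|\lesssim\bar\zeta^{j-1}/r$ and the equivalence of norms on $\mathbb P_k$.
\end{proof}

Inequality~\eqref{eq:super} is a form of superapproximation~\cite{NS,DGS}. Condition (R3) makes its constant independent of the bad simplices.

\subsection{Regularisation}\label{sec:kernel}
The kernel $K\in C_c^\infty(\R^d)$ is real with integral one, and $K_\beta=\beta^{-d}K(\cdot/\beta)$. Its order $s_r\geq1$ is the smallest positive degree of a nonvanishing moment. Equivalently, its Fourier transform satisfies
\begin{equation}\label{eq:kernel}
1-\hat K(\omega)=P(\omega)+O(|\omega|^{s_r+1})\quad\text{as }\omega\to0,
\end{equation}
where $P$ is a nonzero homogeneous polynomial of degree $s_r$.

\subsection{Reconstruction errors}
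Write $g_u=u-u_h$. We shall study the bilinear form
\begin{equation}\label{eq:F}
F_h(u,z):=\int_\T\nabla g_u\cdot\nabla g_z=\int_\T\nabla g_u\cdot\nabla z=\int_\T(u_h-u)\,\Delta z .
\end{equation}
It satisfies $|F_h(u,z)|\leq\|\nabla u\|\|\nabla z\|$, and we extend it bilinearly to complex functions. We write $F^N$ for the same form on the torus of side $N$, and keep the notation $g_u$ there.

Let $\mathbf e_\nu(x)=e^{i\nu\cdot x}$ and $X_{\nu,\omega}=F_h(\mathbf e_\nu,\mathbf e_{-\omega})$. By~\eqref{eq:F},
\[|\omega|^2\hat g_u(\omega)=\sum_\nu\hat u(\nu)X_{\nu,\omega}.\]
Translating the mesh by $y$ preserves its law and multiplies $X_{\nu,\omega}$ by $e^{i(\nu-\omega)\cdot y}$. Hence $\E X_{\nu,\omega}=0$ for $\nu\neq\omega$, and $X_{\nu,\omega}$, $X_{\nu',\omega}$ are uncorrelated for $\nu\neq\nu'$. For $\omega\neq0$ this gives
\begin{equation}\label{eq:diag}
\begin{gathered}
\E\hat u_h(\omega)=(1-\mu_h(\omega))\hat u(\omega),\qquad\mu_h(\omega):=|\omega|^{-2}\E X_{\omega,\omega}\in[0,1],\\
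\Var\hat u_h(\omega)=|\omega|^{-4}\sum_{\nu\neq0}|\hat u(\nu)|^2\Var X_{\nu,\omega}.
\end{gathered}
\end{equation}
We also have $\hat u_h(0)=\hat u(0)$, and we put $\mu_h(0)=0$. For a Fourier multiplier $A$, it follows that
\begin{multline}\label{eq:risk}
\E\|Au_{h,\sigma}-u\|_m^2=\sum_\omega(1+|\omega|^2)^m\Big(|b(\omega)|^2|\hat u(\omega)|^2\\
+|A(\omega)|^2\big(\Var\hat u_h(\omega)+\sigma^2W_h(\omega)\big)\Big),
\end{multline}
where $b=1-A(1-\mu_h)$ and $W_h(\omega)=\E\sum_i|\hat\phi_i(\omega)|^2$.

\section{Upper estimates}\label{sec:upper}
This section is deterministic, and the mesh is assumed $\rho$-regular. We say that $g$ is a \emph{Galerkin error for $w$ in $B_R$} if $w-g$ agrees on $B_R$ with a finite element function, and if $\int\nabla g\cdot\nabla\chi=0$ for all finite element functions $\chi$ supported in $B_R$. We then write
\[S=\sup_{B_R}|\nabla^{k+1}w| .\]
On a periodic mesh, $g_u$ is a Galerkin error for $u$ in every ball, as one sees by periodising $\chi$.

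\subsection{Two interior inequalities}
Let $g$ be a Galerkin error for $w\in C^{k+1}(\R^d)$ in $B_R$.

\begin{lemma}\label{lem:cacc}
For $\rho\leq r\leq R/4$, we have $[\nabla g]_r\lesssim\{g\}_{2r}+\rho S$.
\end{lemma}
\begin{proof}
Let $w_0=w-\Pi w$ and $c\in\R$. The function $v=g-c-w_0$ is a finite element function on $B_R$. By~\eqref{eq:super}, we have $\nabla\mathcal I(\zeta^2v)=\bar\zeta^2\nabla v+\bar\zeta H$ for a vector field $H$ with $\|H\|_{L^2}\lesssim r^{-1}\|v\|_{L^2(B_{2r})}$. Testing with $\mathcal I(\zeta^2v)$ yields
\[\int\bar\zeta^2|\nabla g|^2=\int\bar\zeta\nabla g\cdot(\bar\zeta\nabla w_0-H).\]
Therefore $[\nabla g]_r\lesssim[\nabla w_0]_{2r}+r^{-1}[w_0]_{2r}+r^{-1}[g-c]_{2r}$, and~\eqref{eq:approx} concludes.
\end{proof}

The second inequality improves on Poincar\'e's, because local averages of $\nabla g$ change little from one scale to the next.

\begin{lemma}\label{lem:osc}
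For $\rho\leq r\leq R/16$ and $0<\theta\leq1$,
\[\{g\}_{2r}\lesssim\big(\theta+\rho\,\theta^{-d-k}r^{-k}\big)\sup_{r\leq r'\leq R}[\nabla g]_{r'}+\{g\}_R,\]
with a constant independent of $\theta$.
\end{lemma}
\begin{proof}
Denote the supremum by $M$. Let $\kappa\geq0$ be smooth, radial, supported in $B_1$ and of integral one, and let $\kappa_t=t^{-d}\kappa(\cdot/t)$. The function $\kappa-\kappa_2$ is radial with integral zero. By Newton's theorem, it equals $\Delta\psi$ for a smooth $\psi$ supported in $B_2$.

Let $t_j=2^j\theta r$, and let $J$ be the first index with $t_J>R/16$. Fix $y\in B_{2r}$, $0\leq j<J$ and a coordinate $i$. The function
\[\varphi=t_j^{1-d}(\partial_i\psi)\big((\cdot-y)/t_j\big)\]
satisfies $|\nabla^{k+1}\varphi|\lesssim t_j^{-d-k}$. It is supported in $B_{r'}$, where $r'=2r+2t_j\leq\min(R/4,4t_j/\theta)$. Integration by parts and Galerkin orthogonality give
\[(\kappa_{t_j}-\kappa_{t_{j+1}})*\partial_ig(y)=\int\nabla g\cdot\nabla\varphi=\int_{B_{2r'}}\nabla g\cdot\nabla(\varphi-\Pi\varphi).\]
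By~\eqref{eq:approx}, the modulus of this quantity is $\lesssim(r')^dM\rho\,t_j^{-d-k}\lesssim\rho\,\theta^{-d}t_j^{-k}M$. At the last scale, moving the derivative onto $\kappa_{t_J}$ gives $|\kappa_{t_J}*\nabla g(y)|\lesssim\{g\}_R$. Summing over $j$, we find
\[\sup_{B_{2r}}|\nabla(\kappa_{\theta r}*g)|\lesssim\rho\,\theta^{-d-k}r^{-k}M+\{g\}_R .\]
This bounds $\{\kappa_{\theta r}*g\}_{2r}$. It remains to add $[g-\kappa_{\theta r}*g]_{2r}\lesssim\theta r[\nabla g]_{3r}$.
\end{proof}

\subsection{The local size of the error}
The following result replaces the $W^{1,\infty}$ estimate known for quasi-uniform meshes~\cite{RS}. From now on,
\[\gamma:=\frac k{2(d+k+1)} .\]

\begin{proposition}\label{prop:lip}
If $g$ is a Galerkin error for $w$ in $B_R$, then
\begin{equation}\label{eq:lip}
[\nabla g]_r\lesssim[\nabla g]_R+\rho S\qquad(\rho\leq r\leq R).
\end{equation}
If the mesh and $u$ are periodic and $|\nabla^{k+1}u|\leq1$, then
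\begin{equation}\label{eq:lipper}
[\nabla g_u]_r\lesssim\rho,\qquad\{g_u\}_{2r}\lesssim\rho^2r^{-2\gamma}\qquad(r\geq\rho).
\end{equation}
\end{proposition}
\begin{proof}
Let $C_1\geq1$ be a constant to be chosen. Inequality~\eqref{eq:lip} is trivial if $R\leq C_1\rho$. Otherwise, let $M$ be the supremum of $[\nabla g]_r$ over $C_1\rho\leq r\leq R$, which is finite. For $C_1\rho\leq r\leq R/16$, Lemmas~\ref{lem:cacc} and~\ref{lem:osc} give
\[[\nabla g]_r\leq C\big(\theta+\theta^{-d-k}/C_1\big)M+C[\nabla g]_R+C\rho S .\]
For $r\geq R/16$ this is trivial. Choose $\theta$ small and then $C_1$ large, so that the coefficient of $M$ is at most $1/2$. Then $M\lesssim[\nabla g]_R+\rho S$. Since $[\nabla g]_r\lesssim[\nabla g]_{C_1\rho}$ for $\rho\leq r\leq C_1\rho$, we obtain~\eqref{eq:lip}.

In the periodic case, averages over $B_R$ converge to averages over the torus as $R\to\infty$. The Galerkin solution minimises the energy error, so that
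\[\lim_{R\to\infty}[\nabla g_u]_R\leq\lim_{R\to\infty}[\nabla(u-\Pi u)]_R\lesssim\rho .\]
The first bound in~\eqref{eq:lipper} now follows from~\eqref{eq:lip}. For the second, take $\theta=r^{-2\gamma}$ in Lemma~\ref{lem:osc} and let $R\to\infty$. The term $\{g_u\}_R$ tends to zero because $g_u$ is bounded.
\end{proof}

\section{The discretisation error as a statistical noise}\label{sec:law}

\subsection{The effect of inserting one vertex}
We call $(N,u,z)$ \emph{$\e$-admissible} if $N\geq1/\e$ and $u,z$ are smooth functions on the torus of side $N$ with
\[|\nabla^{k+1}u|,\,|\nabla^{k+1}z|\leq1,\qquad|\nabla^{k+2}u|,\,|\nabla^{k+2}z|\leq\e .\]

\begin{proposition}\label{prop:add}
There is a random bilinear form $\Gamma$ on symmetric tensors of order $k+1$, which is a square integrable function of $\eta$, such that every $\e$-admissible triple satisfies
\[\E\Big[\big|D_0F^N(u,z)-\Gamma\big(\nabla^{k+1}u(0),\nabla^{k+1}z(0)\big)\big|^2\Big]^{1/2}\lesssim\min(1,\e)^\gamma .\]
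The value of $\Gamma$ is unchanged when one orthogonal transformation is applied to $\eta$ and to both arguments.
\end{proposition}
\begin{proof}
\emph{Step 1: a local formula.} Primes refer to the mesh $\mathcal T'$. Suppose that $\rho<N/8$, and let $\zeta$ be given by (R3) for $\mathcal T$ and $r=\rho$. It is constant on each copy of $B_\rho$, so it satisfies (R3) for $\mathcal T'$ as well. Let $P_u,P_z$ be the Taylor polynomials of degree $k$ at the origin, and put
\[\chi=\mathcal I\big(\zeta(u-g_u-P_u-c)\big),\qquad\chi'=\mathcal I'\big(\zeta(z-g_z'-P_z-c')\big).\]
The constants $c,c'$ are chosen so that the functions multiplied by $\zeta$ have mean zero on $B_{2\rho}$. By~\eqref{eq:super} and Poincar\'e's inequality,
\begin{equation}\label{eq:chi}
[\nabla\chi]_{2\rho}\lesssim[\nabla(u-P_u-g_u)]_{2\rho},\qquad[\nabla\chi']_{2\rho}\lesssim[\nabla(z-P_z-g'_z)]_{2\rho}.
\end{equation}
Regard $\chi,\chi'$ as functions on the torus. The function $u-g_u-\chi$ equals the polynomial $P_u+c$ on the region where the meshes differ. Hence it belongs to both finite element spaces, and the same is true of $z-g_z'-\chi'$. It follows that $g_u'-g_u-\chi$ belongs to the space of $\mathcal T'$, and $g'_z-g_z+\chi'$ to that of $\mathcal T$. By Galerkin orthogonality,
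\begin{equation}\label{eq:local}
\begin{aligned}
D_0F^N(u,z)&=\int\nabla(g'_u-g_u)\cdot\nabla g_z'+\int\nabla g_u\cdot\nabla(g_z'-g_z)\\
&=\int_{B_{2\rho}}\big(\nabla\chi\cdot\nabla g_z'-\nabla g_u\cdot\nabla\chi'\big).
\end{aligned}
\end{equation}
On $B_{2\rho}$ we have $|\nabla(u-P_u)|+|\nabla(z-P_z)|\lesssim\rho^k$. Together with~\eqref{eq:lipper} and~\eqref{eq:chi}, this gives $|D_0F^N|\lesssim\rho^{d+k+1}$.

If $\rho\geq N/8$, we use instead that periodicity forces $|\nabla u|,|\nabla z|\lesssim N^k$, so that $|D_0F^N|\lesssim N^{d+2k}$. By Lemma~\ref{lem:perc},
\begin{equation}\label{eq:moment}
\E|D_0F^N(u,z)|^4\lesssim1 .
\end{equation}

\emph{Step 2: comparison of two tori.} Take two $\e$-admissible triples $(N_j,u_j,z_j)$, $j=1,2$, possibly on cubes of different orientations. Assume that $\nabla^{k+1}(u_1-u_2)$ and $\nabla^{k+1}(z_1-z_2)$ vanish at the origin. We claim that
\begin{equation}\label{eq:cauchy}
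\E\big[|D_0F^{N_1}(u_1,z_1)-D_0F^{N_2}(u_2,z_2)|^2\big]^{1/2}\lesssim\min(1,\e)^\gamma .
\end{equation}
By~\eqref{eq:moment}, we may assume that $\e$ is small. Then $R=\e^{-1/2}$ satisfies $12R<N_j$. Let $\rho$ be the larger of the two radii given by Lemma~\ref{lem:perc}. Consider the event that $2\rho\leq R$ and that every open ball of radius $R$ whose closure meets $B_{4R}$ contains a point of $\eta$. Its complement has probability $O(\e^p)$ for every $p$, and is negligible by~\eqref{eq:moment} and H\"older's inequality.

On this event, the circumballs of the simplices meeting $B_{4R}$ lie in $B_{6R}$, where $\eta_{N_1}=\eta_{N_2}=\eta$. These simplices are therefore the same for both tori, before and after the insertion. Thus $g=g_{u_1}-g_{u_2}$ is a Galerkin error for $u_1-u_2$ in $B_{4R}$, with $S\lesssim\e R$. Applying~\eqref{eq:lip}, Lemma~\ref{lem:cacc} and~\eqref{eq:lipper} in turn,
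\[[\nabla g]_{2\rho}\lesssim[\nabla g]_R+\rho\e R\lesssim\{g_{u_1}\}_{2R}+\{g_{u_2}\}_{2R}+\rho\e R\lesssim\rho^2\e^\gamma .\]
The same bound holds for $g'_{z_1}-g'_{z_2}$. By Taylor's formula,
\[|\nabla(u_1-P_{u_1})-\nabla(u_2-P_{u_2})|\lesssim\e\rho^{k+1}\quad\text{on }B_{2\rho},\]
and likewise for $z_1,z_2$. Now write~\eqref{eq:local} for both tori with the same $\zeta$, and subtract. The bounds~\eqref{eq:chi} apply to the differences by linearity. The result is $O(\rho^{d+k+2}\e^\gamma)$, which proves~\eqref{eq:cauchy}.

\emph{Step 3: the limit.} Given tensors $\mathsf p,\mathsf p'$ of norm at most one, let $p,p'$ be the homogeneous polynomials of degree $k+1$ with these derivatives of order $k+1$. Fix a smooth radial $\vartheta$, supported in $B_{1/4}$ and equal to one near $0$. Let $u_N,z_N$ be the periodisations of $\vartheta(\cdot/N)p$ and $\vartheta(\cdot/N)p'$. After division by a constant, they form a $1/N$-admissible triple.

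By~\eqref{eq:cauchy}, $D_0F^N(u_N,z_N)$ converges in mean square as $N\to\infty$. The limit defines a bilinear form $\Gamma(\mathsf p,\mathsf p')$. Comparing any admissible triple with this family gives the stated estimate. The limit does not depend on the orientation of the cubes, which gives the invariance.
\end{proof}

\subsection{Mean and variance}
\begin{proof}[Proof of Theorem~\ref{thm:law}, (i) and (ii)]
For $x\in\T$, put $U(y)=h^{-k-1}u(x+hy)$, and define $Z$ from $z$ in the same way. If the process is translated and dilated accordingly, then
\begin{equation}\label{eq:scale}
F_h(u,z)=h^{2k+d}F^N(U,Z),\qquad D_xF_h(u,z)=h^{2k+d}D_0F^N(U,Z).
\end{equation}
For $\nu\neq0$, let $\mathsf p_\nu=(\nu/|\nu|)^{\otimes(k+1)}$. We apply Proposition~\ref{prop:add} to the real and imaginary parts of $|\nu|^{-k-1}\mathbf e_\nu$ and $|\omega|^{-k-1}\mathbf e_{-\omega}$, with $\e=h|\nu|+h|\omega|$. This gives
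\begin{equation}\label{eq:DX}
D_xX_{\nu,\omega}=h^{2k+d}(|\nu||\omega|)^{k+1}e^{i(\nu-\omega)\cdot x}\Big(\Gamma(\mathsf p_\nu,\mathsf p_\omega)+O(\e_{\nu,\omega}^\gamma)\Big),
\end{equation}
where the remainder is measured in mean square.

By invariance, $\mathcal Q(\Gamma(\mathsf p_\nu,\mathsf p_\omega))$ is a continuous nonnegative function $q$ of the cosine of the angle between $\nu$ and $\omega$. Formula~\eqref{eq:var}, with $\Lambda=h^{-d}dx$, yields
\[\Var X_{\nu,\omega}=h^{4k+d}(|\nu||\omega|)^{2k+2}\Big(q\big(\tfrac{\nu\cdot\omega}{|\nu||\omega|}\big)+O(\e_{\nu,\omega}^\gamma)\Big).\]
With~\eqref{eq:diag}, this proves (ii).

The number $a:=-\frac d{2k}\E\Gamma(\mathsf p_\omega,\mathsf p_\omega)$ does not depend on $\omega$. For $h|\omega|\leq1$, formulas~\eqref{eq:russo} and~\eqref{eq:DX} give
\[\frac d{dn}\E X_{\omega,\omega}=-\frac{2k}d\,n^{-1-2k/d}|\omega|^{2k+2}\Big(a+O\big((n^{-1/d}|\omega|)^\gamma\big)\Big).\]
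We always have $X_{\omega,\omega}\leq|\omega|^2$, and letting $r\to\infty$ in~\eqref{eq:lipper} shows that $X_{\omega,\omega}\lesssim\rho^2h^{2k}|\omega|^{2k+2}$. Hence $\E X_{\omega,\omega}\to0$ as $n\to\infty$. Integrating from $n$ to $\infty$ proves (i) for $h|\omega|\leq1$. For $h|\omega|>1$, it follows from $0\leq\mu_h\leq1$.

It remains to prove positivity. Almost surely, the origin is interior to a Delaunay simplex of $\eta$. As in Step 2 above, that simplex belongs to the mesh of $\eta_N$ with probability tending to one. So there is $r_0>0$ such that, for small $h$, the ball $B_{r_0h}$ lies in a single simplex of the original mesh with probability at least $1/2$. Fix $\omega\neq0$. The field $|\nabla g_{\mathbf e_\omega}|$ is stationary, so
\[\E X_{\omega,\omega}\geq\frac1{2|B_{r_0h}|}\inf_{p\in\mathbb P_k}\int_{B_{r_0h}}|\nabla(\mathbf e_\omega-p)|^2\geq c_\omega h^{2k}\]
for some $c_\omega>0$, because $\nabla^{k+1}\mathbf e_\omega(0)\neq0$. Therefore $a>0$. Finally,
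\[q(1)\geq|\E\Gamma(\mathsf p_\omega,\mathsf p_\omega)|^2=(2ka/d)^2>0 .\qedhere\]
\end{proof}

\subsection{The Gaussian limit}
\begin{proof}[Proof of Theorem~\ref{thm:law}, (iii)]
Let $G_h=h^{-2k-d/2}(u_h-\E u_h)$. First let $u,z$ be smooth and real, and define $U,Z$ as above with $x=0$. Write $F=F^N(U,Z)$. By~\eqref{eq:F}, \eqref{eq:scale} and~\eqref{eq:J},
\[\langle G_h,\Delta z\rangle=N^{-d/2}(F-\E F)=N^{-d/2}\mathcal J(DF).\]
By~\eqref{eq:var} and Proposition~\ref{prop:add}, the variance of this variable tends to
\begin{equation}\label{eq:Sigma}
\Sigma(u,z):=\int_\T\mathcal Q\Big(\Gamma\big(\nabla^{k+1}u(x),\nabla^{k+1}z(x)\big)\Big)\,dx .
\end{equation}

Fix $\alpha>0$. Approximate each coefficient of $\Gamma$, within $\alpha$ in mean square, by a finite sum of multiple integrals with bounded and compactly supported kernels. Call the resulting form $\Gamma^\alpha$. Let $Y_y$ be the value of $\Gamma^\alpha(\nabla^{k+1}U(y),\nabla^{k+1}Z(y))$ at the configuration $\eta_N-y$. By Proposition~\ref{prop:add}, stationarity and~\eqref{eq:J},
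\begin{equation}\label{eq:cltapprox}
\limsup_{N\to\infty}\E\big[|\langle G_h,\Delta z\rangle-N^{-d/2}\mathcal JY|^2\big]^{1/2}\leq C(u,z)\,\alpha .
\end{equation}

Partition the torus into $O(N^d)$ cubes $Q$ of side between $1$ and $2$, so that $\mathcal JY=\sum_Q\mathcal J(\mathbf 1_QY)$. Each summand is a finite sum of multiple integrals whose kernels are bounded and supported within a fixed distance of $Q$. The summands are thus centred, have uniformly bounded moments of every order, and have a finite range of dependence. The $j$-th cumulant of $N^{-d/2}\mathcal JY$ is therefore $O(N^{d-jd/2})$, which tends to zero for $j\geq3$. Every subsequential limit of $N^{-d/2}\mathcal JY$ is consequently a centred Gaussian, whose variance is the limit of the variances. Letting $\alpha\to0$ in~\eqref{eq:cltapprox}, we conclude that $\langle G_h,\Delta z\rangle$ converges in law to $\mathcal N(0,\Sigma(u,z))$.

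Since $z$ is arbitrary and $\int_\T G_h=0$, all finite-dimensional distributions converge. By (ii),
\[\E\|G_h\|_{-t'}^2\lesssim\|u\|_{k+1}^2\qquad\text{for }t'>k-1+d/2 .\]
Choosing $t'<t$ gives tightness in $H^{-t}$. The same bound extends the convergence to $u\in H^{k+1}$ by density. The $\omega$-th Fourier coefficient of the limit has variance at least $q(1)|\omega|^{4k}|\hat u(\omega)|^2$, which proves the last assertion.
\end{proof}

\section{Regularisation versus no regularisation}\label{sec:risk}
We begin with the contribution of the measurement noise to~\eqref{eq:risk}.

\begin{lemma}\label{lem:W}
We have $W_h(\omega)\lesssim h^d$ for all $\omega$, and $W_h(\omega)\sim h^d$ if $h|\omega|$ is small enough.
\end{lemma}
\begin{proof}
By affine invariance, $|\phi_i|\lesssim1$. Almost surely, the origin lies in at most $\binom{k+d}d$ of the supports. By (R1), these are contained in $B_{h\rho}$. Stationarity and Lemma~\ref{lem:perc} give
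\[W_h(\omega)\lesssim\E\sum_i|\supp\phi_i|^2=\E\sum_{i:\,0\in\supp\phi_i}|\supp\phi_i|\lesssim h^d .\]
Let $x_i$ be the node of $\phi_i$. On $\mathcal E$ we have $\sum_i\phi_i=1$, and hence
\[\sum_i\mathbf e_\omega(x_i)\hat\phi_i(\omega)-1=\int_\T\sum_i\phi_i(x)\big(\mathbf e_\omega(x_i-x)-1\big)\,dx .\]
The same argument bounds the expected modulus of the right-hand side by $Ch|\omega|$. So $\E\sum_i|\hat\phi_i(\omega)|\geq1/2$ for small $h|\omega|$. The expected number of nodes is $O(h^{-d})$, since the cells of the Poisson--Delaunay mosaic have finite intensity~\cite[Section 10.2]{SW}. The Cauchy--Schwarz inequality concludes.
\end{proof}

Together with Theorem~\ref{thm:law}, this shows that for $u\in\mathcal F(k+1)$ and all $\omega$,
\begin{equation}\label{eq:varupper}
\Var\hat u_h(\omega)+\sigma^2W_h(\omega)\lesssim h^d\big(\sigma^2+h^{4k}|\omega|^{2k-2}\big).
\end{equation}

\subsection{Estimates from below}
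\begin{lemma}\label{lem:lower}
Fix a small enough $c>0$, and let $h\leq\beta\leq c/(4\pi)$. If the multiplier $A$ satisfies $|A(\omega)|\geq1/2$ for $|\omega|\leq c/\beta$, then
\[\sup_{u\in\mathcal F(s)}\E\big[\|Au_{h,\sigma}-u\|_m^2\big]^{1/2}\gtrsim\beta^{-m}\mathcal V(\beta).\]
\end{lemma}
\begin{proof}
Let $u$ be the multiple of $\cos(2\pi x_1)$ with $\|u\|_s=1$. Choose a cone around the first axis on which $q\geq q(1)/2$. It contains $\gtrsim\beta^{-d}$ frequencies with $c/(2\beta)\leq|\omega|\leq c/\beta$. If $c$ is small, Theorem~\ref{thm:law}(ii) and Lemma~\ref{lem:W} show that the reverse of~\eqref{eq:varupper} holds for each of them. We sum these terms in~\eqref{eq:risk}.
\end{proof}

\subsection{The case with no regularisation}
\begin{proof}[Proof of Theorem~\ref{thm:error} for $\beta=0$]
Lemma~\ref{lem:lower} with $A=1$ and $\beta=h$ gives the lower bound $\mathcal V(h)=\sigma+h^{k+1}$. For the upper bound, the measurement noise contributes $\sigma^2\E\sum_i\|\phi_i\|^2\lesssim\sigma^2$. By Theorem~\ref{thm:law}, the frequencies $|\omega|\leq1/h$ contribute $O(h^{2k+2})$ to $\E\|g_u\|^2$. The others contribute at most
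\[h^2\,\E\|\nabla g_u\|^2=h^2\sum_\omega\mu_h(\omega)|\omega|^2|\hat u(\omega)|^2\lesssim h^{2k+2}.\qedhere\]
\end{proof}

\subsection{The case with regularisation}
\begin{proof}[Proof of Theorem~\ref{thm:error} for $\beta\geq h$]
Take $A(\omega)=\hat K(\beta\omega)$ in~\eqref{eq:risk}. By~\eqref{eq:kernel} and Theorem~\ref{thm:law}(i),
\[|b(\omega)|\lesssim(\beta|\omega|)^{s_r}+(h|\omega|)^{2k},\]
so the bias is $\lesssim\beta^{s_r}+h^{2k}$. By~\eqref{eq:varupper} and the rapid decay of $\hat K$, the variance terms sum to $\lesssim\beta^{-2m}\mathcal V(\beta)^2$. This is the upper bound.

Since $\hat K(0)=1$, Lemma~\ref{lem:lower} gives $e_m\gtrsim\beta^{-m}\mathcal V(\beta)$. To bound the bias from below, fix $\omega_0\in2\pi\Z^d$ with $P(\omega_0)\neq0$. For $j=1,2$, testing with multiples of $\cos(j\omega_0\cdot x)$ shows that $e_m\gtrsim|b(j\omega_0)|$. As $\beta\to0$,
\[b(j\omega_0)=j^{s_r}P(\omega_0)\beta^{s_r}+j^{2k}a|\omega_0|^{2k}h^{2k}+o(\beta^{s_r}+h^{2k}).\]
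If $s_r\neq2k$, the vectors $(1,2^{s_r})$ and $(1,2^{2k})$ are linearly independent, whence $e_m\gtrsim\beta^{s_r}+h^{2k}$. If $s_r=2k$, the same conclusion holds when $\beta\geq Ch$ for a large constant $C$. In the remaining case $s_r=2k$ and $\beta\leq Ch$, we have $\beta^{s_r}+h^{2k}\lesssim h^{k+1}\lesssim\mathcal V(\beta)\lesssim e_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\beta=\beta_s^\star$, so that the claimed rate is $\beta^s\sim\mathcal V(\beta)$. Fix $c$ so small that Lemma~\ref{lem:lower} applies and $\mu_h(\omega)\leq1/2$ for $h|\omega|\leq c$. Put $A(\omega)=(1-\mu_h(\omega))^{-1}$ for $|\omega|\leq c/\beta$, and $A(\omega)=0$ otherwise. The bias is $\lesssim\beta^s$, and the variance is $\lesssim\mathcal V(\beta)^2$ by~\eqref{eq:varupper}. This proves the upper bound.

Conversely, let $A$ be any bounded linear operator, and let $\tau_y$ denote translation by $y$. The law of the mesh and the class $\mathcal F(s)$ are translation invariant. By convexity, the operator $\int_\T\tau_{-y}A\tau_y\,dy$ has a maximal risk no larger than that of $A$. It commutes with translations, so we may assume that $A$ is a multiplier.

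If $|A(\omega)|<1/2$ for some $|\omega|\leq c/\beta$, then $|b(\omega)|\geq1/2$, and a multiple of $\cos(\omega\cdot x)$ has risk $\gtrsim\beta^s$. Otherwise Lemma~\ref{lem:lower} gives a risk $\gtrsim\mathcal V(\beta)$.
\end{proof}

\begin{thebibliography}{HSWW01}
\bibitem[AG21]{AG} A. Abdulle and G. Garegnani. A probabilistic finite element method based on random meshes: error estimators and Bayesian inverse problems. arXiv:2103.06204, 2021.
\bibitem[AL87]{AL} M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40, 1987.
\bibitem[AS16]{AS} S. Armstrong and C. Smart. Quantitative stochastic homogenization of convex integral functionals. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.
\bibitem[BS77]{BS} J. H. Bramble and A. H. Schatz. Higher order local accuracy by averaging in the finite element method. \emph{Math. Comp.} 31, 1977.
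\bibitem[Cav08]{Ca} L. Cavalier. Nonparametric statistical inverse problems. \emph{Inverse Problems} 24, 2008.
\bibitem[CLSS03]{CLSS} B. Cockburn, M. Luskin, C.-W. Shu and E. S\"uli. Enhanced accuracy by post-processing for finite element methods for hyperbolic equations. \emph{Math. Comp.} 72, 2003.
\bibitem[DGS11]{DGS} A. Demlow, J. Guzm\'an and A. H. Schatz. Local energy estimates for the finite element method on sharply varying grids. \emph{Math. Comp.} 80, 2011.
\bibitem[DLL18]{DLL} M. Duprez, V. Lleras and A. Lozinski. Finite element method with local damage on the mesh. arXiv:1808.06350, 2018.
\bibitem[GM16]{GM} Y. Gu and J.-C. Mourrat. Scaling limit of fluctuations in stochastic homogenization. \emph{Multiscale Model. Simul.} 14, 2016.
\bibitem[GO11]{GO} A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.} 39, 2011.
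\bibitem[HP24]{HP} M. Hoffmann and C. Pouchol. Regularisation for the approximation of functions by mollified discretisation methods. arXiv:2407.13263, 2024.
\bibitem[HSWW01]{HSWW} W. Hoffmann, A. H. Schatz, L. B. Wahlbin and G. Wittum. Asymptotically exact a posteriori estimators for the pointwise gradient error on each element in irregular meshes. Part 1. \emph{Math. Comp.} 70, 2001.
\bibitem[Ku\v c16]{Ku} V. Ku\v cera. On necessary and sufficient conditions for finite element convergence. arXiv:1601.02942, 2016.
\bibitem[LP17]{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[LRKV19]{LRKV} X. Li, J. K. Ryan, R. M. Kirby and K. Vuik. Smoothness-increasing accuracy-conserving (SIAC) filtering for discontinuous Galerkin solutions over nonuniform meshes: superconvergence and optimal accuracy. \emph{J. Sci. Comput.}, 2019.
\bibitem[NS74]{NS} J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28, 1974.
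\bibitem[PRKM25]{PRKM} A. Poot, I. Rocha, P. Kerfriden and F. van der Meer. Effects of interpolation error and bias on the random mesh finite element method for inverse problems. arXiv:2504.03393, 2025.
\bibitem[PY01]{PY} M. Penrose and J. Yukich. Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.} 11, 2001.
\bibitem[Rou14]{Ro} A. Rousselle. Quenched invariance principle for random walks on Delaunay triangulations. arXiv:1412.5033, 2014.
\bibitem[RS82]{RS} R. Rannacher and R. Scott. Some optimal error estimates for piecewise linear finite element approximations. \emph{Math. Comp.} 38, 1982.
\bibitem[SW08]{SW} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem[Tho77]{Th} V. Thom\'ee. High order local approximations to derivatives in the finite element method. \emph{Math. Comp.} 31, 1977.
\bibitem[XZ04]{XZ} J. Xu and Z. Zhang. Analysis of recovery type a posteriori error estimators for mildly structured grids. \emph{Math. Comp.} 73, 2004.
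\end{thebibliography}

\appendix
\section{A proof of Lemma~\ref{lem:perc}}\label{app:perc}
We use a standard renormalisation argument; see~\cite{Ro} for a related use on Delaunay triangulations.

\subsubsection*{Sound cubes}
Tile $\R^d$ periodically by closed cubes whose common side lies in $[L,2L]$ and divides $N$. A cube $Q$ is \emph{sound} if
\begin{enumerate}
\item[(a)] every open ball of radius $L$ whose closure meets $Q$ contains a point of $\eta_N$;
\item[(b)] any $d+1$ points of $\eta_N$ within distance $2L$ of $Q$ span a simplex of inradius at least $\delta$.
\end{enumerate}
A simplex that meets a sound cube is good. Indeed, its circumball is empty, so (a) forces its circumradius below $L$, and then (b) applies. Soundness depends only on the points within distance $2L$ of $Q$. By taking $L$ large and then $\delta$ small, we make the probability $p_0$ of being unsound as small as we wish, uniformly in large $N$.

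A given cube belongs to at most $C_d^j$ connected sets of $j$ cubes. Let $j\leq N/(10L)$, so that the $2L$-neighbourhood of such a set embeds in the torus. Any half of its cubes contains at least $j/(2\cdot11^d)$ cubes at mutual distance larger than $4L$, whose states are independent. So the probability that one of these sets is at least half unsound is at most
\[(2C_d)^jp_0^{j/(2\cdot11^d)}\leq e^{-j},\]
where the last inequality fixes $L$ and $\delta$.

Let $\mathcal P(r)$ be the statement that every continuous path in $B_{4dr}$ of diameter at least $r/10$ meets at least $c_0r$ sound cubes. Such a path meets every cube of some connected set of $\lceil r/(20\sqrt dL)\rceil$ cubes. If $c_0$ is small, a union bound shows that $\mathcal P(r)$ holds for all $r\in[t,N]$, outside an event of probability $Ce^{-ct}$.

For $r>N$, a path of diameter at least $r/10$ contains at least $r/(4N)$ subpaths of diameter $N/10$ at mutual distance at least $N/10$. Each has a periodic copy in $B_{4dN}$. Thus $\mathcal P(N)$ implies $\mathcal P(r)$ for all $r>N$ with the constant $c_0/4$, which we rename $c_0$. Let $\rho_0$ be the smallest integer $t\geq100L$ such that $\mathcal P(r)$ holds for all $r\geq t$. Then
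\[\operatorname{Prob}(\rho_0>t)\leq Ce^{-ct}\qquad(t\leq N).\]
In particular, $\mathcal G=\mathcal E\cap\{\rho_0\leq N\}$ has probability at least $1-Ce^{-cN}$.

\subsubsection*{The three conditions}
We work on $\mathcal G$ and check (R1)--(R3) around every centre $x\in B_1$. Let $r\geq\rho_0$.

A cluster is path connected and meets no sound cube. By $\mathcal P(r)$, a cluster meeting $B_{3r}$ has diameter at most $r/5$. Hence $\ell\leq r/4$ on $B(x,2r)$, which proves (R1). In the same way, $\mathcal P(N)$ and periodicity give $\ell\leq N$ everywhere.

For (R3), give weight $0$ to the edges of bad simplices and weight $1$ to all other edges. For a vertex $v$, let $\tau(v)$ be the least weight of an edge path joining $v$ to a vertex in $B(x,5r/4)$. An edge that meets a sound cube has weight one and length at most $2L$, so it meets at most $4^d$ cubes. By $\mathcal P(r)$,
\[\tau(v)\geq r/C_0\quad\text{if }|v-x|\geq3r/2,\qquad C_0:=4^d/c_0 .\]
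Let $\zeta$ be the piecewise affine function with vertex values $(1-C_0\tau(v)/r)_+$. It is constant on bad simplices and oscillates by at most $C_0/r$ on the others. Simplices meeting $B(x,2r)$ have diameter at most $r/4$. Therefore $\zeta=1$ on $B(x,r)$, and $\zeta$ is supported in $B(x,2r)$.

For (R2), let $\tilde\ell=\min(\ell,N)$ on $\mathcal E$ and $\tilde\ell=N$ otherwise. This field is stationary and periodic, and equals $\ell$ on $\mathcal G$. Since $\ell(0)\leq\rho_0$ on $\mathcal G$, all moments of $\tilde\ell(0)$ are bounded uniformly in $N$. Let $\mathcal M$ be the Hardy--Littlewood maximal function of $\tilde\ell^{2k+2}$. The maximal inequality on the torus has a constant independent of $N$, by scaling. With stationarity, it bounds all moments of $\mathcal M(0)$. Condition (R2) around $x$ holds as soon as $\rho\geq C\mathcal M(0)^{1/2}$.

Let $\rho_*(\cdot)$ be the smallest integer $\rho$ for which the mesh of a configuration is $\rho$-regular, with $\rho_*=\infty$ if there is none or if $\mathcal E$ fails. We have proved that
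\begin{equation}\label{eq:rhobar}
\E\sup_{x\in B_1}\min\big(\rho_*(\eta_N-x),N\big)^p\leq C_p\qquad\text{for all }p<\infty .
\end{equation}

\subsubsection*{Inserting the origin}
For a nonnegative functional $\Phi$, the Mecke formula~\cite[Chapter 4]{LP} and stationarity give
\[|B_1|\,\E\Phi(\eta_N+\delta_0)=\E\sum_{x\in\eta_N\cap B_1}\Phi(\eta_N-x).\]
By~\eqref{eq:rhobar} and the Cauchy--Schwarz inequality, $\min(\rho_*(\eta_N+\delta_0),N)$ has bounded moments as well.

Let $\rho_1$ be the supremum of the radii of the open balls that contain no point of $\eta_N$ and whose closure contains $0$. A covering argument gives $\operatorname{Prob}(\rho_1>t)\leq Ce^{-ct}$ for $t\leq N$. If a simplex belongs to only one of $\mathcal T$ and $\mathcal T'$, its circumball is such a ball, up to a period. The simplex thus lies in a copy of $B_{2\rho_1}$. The lemma follows with
\[\rho=\max\big(\rho_*(\eta_N),\,\rho_*(\eta_N+\delta_0),\,2\rho_1\big).\]
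\qed

\section{Further estimates on bounded domains}\label{app:domain}
Consider the Poisson equation on a domain containing $B_{1/4}$, with any boundary conditions. Suppose that, on $\mathcal E$, the simplices meeting $B_{1/4}$ are those of the Poisson--Delaunay mesh of intensity $h^{-d}$. They depend only on the points in $B_{9/20}$, so periodicity plays no role. The rest of the mesh is arbitrary. Let $u$ be the solution and $v_h$ its $\mathbb P_k$ Galerkin approximation. As in~\cite{BS}, the rest of the domain enters the estimate only through weak norms of the error.

\begin{proposition}
Let $s\geq\max(s_r,2k)$, and let $t>k-1+d/2$ be an integer. There are events $\mathcal G_h$, whose complements have probability $O(h^p)$ for every $p$, such that for $h\leq\beta\leq\beta_0$,
\begin{multline*}
\E\big[\mathbf 1_{\mathcal G_h}\|K_\beta*v_h-u\|^2_{L^2(B_{1/16})}\big]^{1/2}\\
\lesssim\big(\beta^{s_r}+h^{2k}+(h/\beta)^{d/2}h^{2k}\beta^{1-k}\big)\|u\|_{H^s(B_{1/4})}\\
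+\E\Big[\mathbf 1_{\mathcal G_h}\big(\|u-v_h\|_{H^{-t}(B_{1/4})}+h^{2k}\|u-v_h\|_{L^2(B_{1/4})}\big)^2\Big]^{1/2}.
\end{multline*}
\end{proposition}
\begin{proof}
Let $\mathcal G_h\subset\mathcal E$ be the event that the dilated periodic mesh is $N^{1/2}$-regular around every point. The bound on its probability follows from~\eqref{eq:rhobar} and a union bound over $O(N^d)$ unit balls.

Multiply $u$ by a cutoff that equals one on $B_{1/5}$ and is supported inside $B_{1/4}$, and let $w$ be the periodisation of the product. Then $g=v_h-w_h$ is a Galerkin error for the zero function in $B_{1/5}$. If $\beta_0$ is small, we have
\[K_\beta*v_h-u=(K_\beta*w_h-w)+K_\beta*g\quad\text{on }B_{1/16}.\]
Theorem~\ref{thm:error} bounds the first term. It remains to estimate $\|g\|_{L^2(B_{1/8})}$ on $\mathcal G_h$.

Let $r\geq h^{1/2}$ and $R+6r\leq1/5$. Apply Lemma~\ref{lem:cacc} around $x$, square, and integrate over $x\in B_{R+2r}$. This gives
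\[\|\nabla g\|_{L^2(B_{R+r})}\lesssim r^{-1}\|g\|_{L^2(B_{R+4r})}.\]
Splitting $g=(g-\kappa_{\theta r}*g)+\kappa_{\theta r}*g$ with $0<\theta\leq1$, we infer
\[\|g\|_{L^2(B_R)}\leq C\theta\|g\|_{L^2(B_{R+4r})}+C(\theta r)^{-t-d}\|g\|_{H^{-t}(B_{1/5})}.\]
Fix $\theta$ with $C\theta\leq2^{-t-d-4k}$. Starting from $R=1/8$, iterate this inequality with $r=2^{-j}/200$ for $j=0,1,\dots$, as long as $r\geq h^{1/2}$. We obtain
\[\|g\|_{L^2(B_{1/8})}\lesssim\|g\|_{H^{-t}(B_{1/5})}+h^{2k}\|g\|_{L^2(B_{1/5})}.\]
On $B_{1/5}$ we have $g=(w-w_h)-(u-v_h)$. Theorem~\ref{thm:law} gives $\E\|w-w_h\|_{-t}^2\lesssim h^{4k}\|w\|_s^2$, and Poincar\'e's inequality gives $\|w-w_h\|\lesssim\|w\|_1$. The result follows.
\end{proof}

\end{document}
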